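# The Statistical Cost of a Single Proxy or a Missing Instrument in lvLiNGAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent variable linear non-Gaussian acyclic models (lvLiNGAM), one proxy or one instrument identifies a causal effect under any number $l$ of confounders (Tramontano et al., 2025). This paper determines how accurately any method can then estimate the effect. For random edge coefficients and a class of noises that includes Gamma and Beta laws, the optimal asymptotic variance with one proxy is
$$l^{(1+o(1))\sqrt{l/2}}.$$
Estimators built from the cumulants of pairs of variables, including the existing ones, have variance at least $e^{cl}$. An estimator built from joint cumulants attains the optimal exponent. When the confounders have slightly heavier tails, the same lower bound applies to the number of samples needed to find even the sign of the effect. With too few instruments, the optimal variance is $e^{\Theta(l)}$.

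## 1 Introduction

Unmeasured confounding usually prevents causal effects from being recovered from observational data. Proxies and instruments are the standard remedies. Covariance-based methods need many of them: the number of proxies must grow with the number of confounders, and every treatment needs an instrument.

Linear models with independent non-Gaussian noises demand less (Shimizu et al., 2006; Hoyer et al., 2008). Tramontano et al. (2025) proved that a single proxy generically identifies the effect, however large the number $l$ of confounders is. They also proved that a single instrument suffices for several treatments. Their estimators solve polynomial equations in bivariate cumulants of order about $l+\sqrt{2l}$.

They observe that such cumulants are noisy (their Remark 6.1), and their experiments use at most two confounders. This leaves open whether the noise comes from the method or from the problem. In particular, could a better estimator make one proxy work with a number of samples polynomial in $l$?

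We show that it could not. The existing proxy estimators are nevertheless far from optimal, and we find the exact exponent to which they can be improved.

### 1.1 Contribution

Our first contribution is a set of bounds in the two setups. Except for item 3, they cover the coefficient and noise distributions in the simulations of Tramontano et al. (2025).

1. With one proxy, the semiparametric efficiency bound is $l^{(1+o(1))\sqrt{l/2}}$. We obtain the exact exponent for every fixed number of proxies (Theorem 3.5). The lower bound applies to all estimators, whether or not they use cumulants.
2. Estimators that use only bivariate cumulants, of any orders, have asymptotic variance at least $e^{cl}$ (Theorem 3.7).
3. If the confounders have, for example, stretched exponential tails, then $l^{(1-o(1))\sqrt{l/2}}$ samples are needed to reach any constant accuracy (Theorem 3.8).
4. With underspecified instruments and $l$ confounders per treatment, the efficiency bound is $e^{\Theta(l)}$ (Theorem 3.9).

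Our second contribution is an estimator that attains the optimal exponent in the proxy setup, together with a finite-sample upper bound of $l^{O(\sqrt l)}$ (Section 4).

## 2 Problem Definition

### 2.1 Notation

A *form* is a homogeneous polynomial, and $\mathcal H_j$ is the space of forms of degree $j$ on $\mathbb R^p$. For a polynomial $g$, we write $g_j$ for its part of degree $j$ and $\|g\|_1$ for the sum of the absolute values of its coefficients. The Euclidean norm is $|\cdot|$, and the $L^2$ norm of a random variable is $\|\cdot\|$. The $j$-th cumulant of $N$ is $\kappa_j(N)$. A *test function* is a smooth function that is bounded together with all its derivatives.

If a random vector $S$ has a density $f$ with $\sqrt f\in H^1$, its score is $\rho=-(\nabla f/f)(S)$. We write $\mathcal I(S)$ for the largest eigenvalue of its Fisher information matrix $\mathbb E\rho\rho^\top$.

The constants $c,C>0$ may change from line to line. They may depend on any quantity declared fixed, but never on $l$ or on the sample size $n$.

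### 2.2 Model

The *proxy graph* has a fixed number $m\ge1$ of proxies, collected in a vector $Z$, and $p=m+2$ observed variables:
$$Z=\sum_{i=1}^l\gamma_{iZ}L_i+N_Z,\qquad T=\alpha^\top Z+\sum_{i=1}^l\gamma_{iT}L_i+N_T,\qquad Y=\beta T+\sum_{i=1}^l\gamma_{iY}L_i+N_Y .$$
The target is $\beta$. All results hold both when $\alpha$ is unknown and when it is known to be zero. For $m=1$, these are the two proxy graphs of Tramontano et al. (2025).

The *instrumental variable graph* has a fixed number of exogenous instruments $I$ and a fixed number $k$ of treatments. Each treatment has its own $l$ confounders:
$$T^r=(AI)_r+\sum_{i=1}^l\gamma^r_{iT}L^r_i+N_{T^r},\qquad Y=\sum_{r=1}^k\beta_rT^r+\sum_{r,i}\gamma^r_{iY}L^r_i+N_Y .$$
The target is $\beta=\beta_1$.

The confounders, noises and instruments are mutually independent, and we call them *sources*. The *loadings* are the vectors $\gamma_i\in\mathbb R^p$ or $\gamma^r_i\in\mathbb R^2$. They are drawn independently from a fixed distribution with bounded density and bounded support. The other coefficients are fixed. We write *w.h.p.* for "with probability tending to one over the loadings as $l\to\infty$".

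The sources are centered. Their laws may differ from each other but do not depend on the loadings. Unless stated otherwise, each source $N$ satisfies the following for a fixed integer $K$.

- **(N1)** Its density is continuous and positive on an open interval and zero elsewhere, and $|\mathbb Ee^{\mathrm iuN}|\le K|u|^{-1/K}$.
- **(N2)** It satisfies the Poincaré inequality $\operatorname{Var}F(N)\le K\,\mathbb EF'(N)^2$ for all Lipschitz $F$.
- **(N3)** Among any $K$ consecutive integers $j\ge2$, at least one has $|\kappa_j(N)|\ge j!K^{-j}$. We call such an order *strong* for $N$.

**Example 2.1.** After centering, the conditions hold uniformly for Gamma laws with parameters in a compact subset of $(0,\infty)^2$, and for Beta laws with parameters in a compact subset of $(1,\infty)^2$ (Appendix B.4). They therefore cover both simulation designs in Appendix D of Tramontano et al. (2025).

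We work with the residuals computed from the true coefficients. These are $X=(Z,\,T-\alpha^\top Z,\,Y-\beta T)$ in the proxy graph and $X=(T-AI,\,Y-\sum_r\beta_rT^r)$ in the instrumental variable graph. This linear map stays frozen when the model is perturbed. Then
$$X=\sum_i v_iN_i,$$
where $N_i$ runs over all sources and $v_i$ is the *column* of $N_i$. The column of a confounder is its loading. The column of the noise $N_o$ of a coordinate $o$ of $X$ is the unit vector $\mathbf e_o$. Instruments have column zero.

### 2.3 Efficiency

A *path* through the true model changes the edge coefficients smoothly in a parameter $s$. It also replaces each source density $f_i$ by a *tilt* $(1+sh_i)f_i$, where $h_i$ is bounded and centered. We require the observed law to be differentiable in quadratic mean at $s=0$. Let $\dot\ell$ be its score and $\dot\beta$ the derivative of the target. The *efficiency bound* is
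$$V=\sup\ \dot\beta^2/\|\dot\ell\|^2,$$
where the supremum is over paths with $\dot\beta\ne0$.

By the local asymptotic minimax theorem (van der Vaart, 1998, Thm. 8.11), every sequence of estimators satisfies
$$\sup_{\text{paths}}\ \lim_{M\to\infty}\ \liminf_{n\to\infty}\ \sup_{|s|\le M/\sqrt n} n\,\mathbb E_s(\hat\beta_n-\beta_s)^2\ \ge\ V .$$

An *influence function* is a centered $\psi\in L^2$ with $\mathbb E[\psi\dot\ell]=\dot\beta$ on every path. It satisfies $\|\psi\|^2\ge V$. A regular asymptotically linear estimator has such an influence function, and its asymptotic variance is $\|\psi\|^2$.

## 3 Main Results

We begin with four lemmas that serve both setups. Section 3.1 then treats proxies and Section 3.2 treats instruments. Standard facts are collected in Appendix A.

We say that there are *$d$ groups of information $J$* if there are $d$ disjoint sets of confounders whose contributions $S_1,\dots,S_d$ to $X$ satisfy $\mathcal I(S_r)\le J$. Let $\rho_r$ be the score of $S_r$. Let $W$ be a square-integrable function of the sources outside the first $j$ groups. Integrating by parts once in each of these groups gives, for every test function $\psi$,
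$$\mathbb E[W\,\partial_{u_1}\!\cdots\partial_{u_j}\psi(X)]=\mathbb E\Big[W\psi(X)\prod_{r\le j}\langle u_r,\rho_r\rangle\Big].\tag{1}$$
Since $W,\rho_1,\dots,\rho_j$ are independent, the Cauchy–Schwarz inequality yields
$$\big|\mathbb E[W\,\partial_{u_1}\!\cdots\partial_{u_j}\psi(X)]\big|\le\|W\|\,J^{j/2}\,|u_1|\cdots|u_j|\,\|\psi(X)\|.\tag{2}$$

**Lemma 3.1.** *Suppose there are $d\ge 2$ groups of information $J$. Let $N$ be a centered source outside the groups that satisfies (N2) and has column $v$. There are numbers $c_j$ with $|c_j|\le K^{j/2}$, depending only on the law of $N$, such that every test function satisfies*
$$\Big|\mathbb E[N\partial_Y\psi(X)]-\sum_{j=2}^{d-1}c_j\,\mathbb E[\partial_Y\partial_v^{j-1}\psi(X)]\Big|\le(KJ)^{d/2}|v|^{d-1}\|\psi(X)\|.$$

*Proof.* Put $\tau_1=N$, so that $\|\tau_1\|\le\sqrt K$. Suppose $\tau_j$ is a square-integrable function of $N$. By (N2), the functional $F'(N)\mapsto\operatorname{Cov}(\tau_j,F(N))$ has norm at most $\sqrt K\|\tau_j\|$. The Riesz theorem gives a function $\tau_{j+1}$ of $N$ with
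$$\mathbb E[\tau_jF(N)]=\mathbb E\tau_j\,\mathbb EF(N)+\mathbb E[\tau_{j+1}F'(N)],\qquad\|\tau_{j+1}\|\le\sqrt K\|\tau_j\|.$$
Put $c_j=\mathbb E\tau_j$, so $c_1=0$. Apply the identity $d-1$ times, conditionally on the other sources. The remainder is $\mathbb E[\tau_d\,\partial_Y\partial_v^{d-1}\psi(X)]$, which (2) bounds as claimed. ∎

The next lemma shows that changes in the source laws can absorb the terms of this expansion. Only the remainder then carries information about $\beta$.

**Lemma 3.2.** *Suppose there are $d\ge2$ groups of information $J$. Suppose that a change of the edge coefficients with $\dot\beta=1$ turns $X$ into $X+s\,\mathbf e_Y\sum_ow_oN_o$. Put $\delta=(KJ)^{d/2}\sum_o|w_o|$, and consider the following property of a form $G$:*

$(\star)$ *if $G$ vanishes at all columns, then $\partial_YG(\mathbf e_o)=0$ whenever $w_o\neq0$.*

*(a) If all forms of degrees $2,\dots,d-1$ satisfy $(\star)$, then $V\ge\delta^{-2}$.*

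*(b) If $\psi$ is a polynomial influence function and the forms $u\mapsto\mathbb E\,\partial_u^j\psi(X)$ satisfy $(\star)$ for $2\le j<d$, then $\|\psi\|^2\ge\delta^{-2}$.*

*Proof.* **Paths.** Consider the pair consisting of $S_1$ and the sources outside the first group. Under tilts, its law is differentiable in quadratic mean by Fact A.1. The change of coefficients acts on the pair by the volume-preserving shear $S_1\mapsto S_1+s\,\mathbf e_Y\sum_o w_oN_o$.

These shears form a strongly continuous unitary group on $L^2$. The square root of the density is differentiable under this group, because $\mathcal I(S_1)<\infty$ and the $N_o$ have finite variance. When the shear is combined with tilts, the two derivatives therefore add.

By Fact A.1, the combination is a path with score $\dot\ell_0+\sum_i\mathbb E[h_i(N_i)\mid X]$. Here $\dot\ell_0$ satisfies $\mathbb E[\psi\dot\ell_0]=\sum_ow_o\mathbb E[N_o\partial_Y\psi(X)]$ for test functions $\psi$. Let $\mathcal N$ be the closed span of the functions $\mathbb E[h_i(N_i)\mid X]$.

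**Forms.** For $\psi(X)\in L^2$ and $2\le j<d$, put
$$G_j(u)=\mathbb E\Big[\psi(X)\prod_{r\le j}\langle u,\rho_r\rangle\Big].$$
By (1), this equals $\mathbb E\,\partial_u^j\psi(X)$ for test functions and, by truncation, for polynomials. By density, it does not depend on which $j$ groups are used. Lemma 3.1 extends by density to
$$\Big|\mathbb E[\psi\dot\ell_0]-\sum_ow_o\sum_{j=2}^{d-1}\frac{c_{o,j}}{j}\,\partial_YG_j(\mathbf e_o)\Big|\le\delta\|\psi\|.\tag{3}$$

**Vanishing.** We claim that $\psi\perp\mathcal N$ implies $G_j(v_i)=0$ for every source $i$. Use $j$ groups that do not contain $i$. Let $\chi$ be smooth and compactly supported in the interval where $f_i>0$. Combining (1) with $j$ integrations by parts in $N_i$ gives
$$\mathbb E\Big[\frac{\chi}{f_i}(N_i)\,\psi(X)\prod_{r\le j}\langle v_i,\rho_r\rangle\Big]=(-1)^j\,\mathbb E\Big[\frac{\chi^{(j)}}{f_i}(N_i)\,\psi(X)\Big].$$
This holds for test functions and hence on $L^2$. The function $\chi^{(j)}/f_i$ is bounded and centered, so the right side vanishes when $\psi\perp\mathcal N$. Letting $\chi/f_i\to1$ in $L^2(f_i)$ proves the claim.

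**Conclusion.** If $\psi\perp\mathcal N$ and its forms satisfy $(\star)$, then (3) gives $|\mathbb E[\psi\dot\ell_0]|\le\delta\|\psi\|$. For (a), take $\psi$ to be the projection of $\dot\ell_0$ onto $\mathcal N^\perp$. Then $\|\psi\|\le\delta$, and $\|\psi\|$ is the infimum of the score norms of the paths above. For (b), an influence function satisfies $\psi\perp\mathcal N$ and $\mathbb E[\psi\dot\ell_0]=1$. ∎

**Lemma 3.3.** *W.h.p., for every $d\le cl$ there are $d$ groups of information $Cd/l$. The groups depend only on the loadings. They work for all confounder laws that have the Fourier decay in (N1) and, in the proxy graph, a fixed bound on the absolute moment of order $p+1$ (order three in the instrumental variable graph).*

The proof is in Appendix B.1. Individual sources may have infinite Fisher information, as they do in the simulation designs mentioned above.

For upper bounds, we use linear combinations of cumulants. Let $\Lambda(\xi)=\log\mathbb Ee^{\langle\xi,X\rangle}$. For a polynomial $g=\sum_{j\ge2}g_j$, we have
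$$g(\partial)\Lambda(0)=\sum_{i,j}\kappa_j(N_i)\,g_j(v_i).\tag{4}$$
Call $g$ *admissible* if two conditions hold:

- Every $g_j$ vanishes at every column.
- Every smooth change of the edge coefficients satisfies $\sum_{i,j}\kappa_j(N_i)\langle\nabla g_j(v_i),\dot v_i\rangle=\dot\beta$.

**Lemma 3.4.** *If $g$ is admissible, then $\psi_g(x)=g(\partial_\xi)\,e^{\langle\xi,x\rangle-\Lambda(\xi)}\big|_{\xi=0}$ is an influence function. If $\deg g\le3l$, then*
$$\|\psi_g\|\le\sum_jj!\,(Cl/j)^{j/2}\,\|g_j\|_1 .$$

*Proof.* Along a path, $\mathbb E_s\psi_g=g(\partial)e^{\Lambda_s-\Lambda}(0)$. This vanishes at $s=0$, and its derivative there is the derivative of (4). Admissibility makes that derivative $\dot\beta$, so Fact A.1 gives $\mathbb E[\psi_g\dot\ell]=\dot\beta$.

By Fact A.2, $|\Lambda(\xi)|\le Cl|\xi|^2$ for complex $|\xi|\le c$. On a polydisc of radius $c\sqrt{j/l}$ we therefore have $\|e^{\langle\xi,X\rangle-\Lambda(\xi)}\|\le e^{Cj}$. Apply Cauchy's estimate to each monomial of $g_j$. ∎

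### 3.1 Proxy Variable

#### 3.1.1 The Optimal Variance

Define
$$D=\min\{d:\dim\mathcal H_d>l\}=\big((m+1)!\,l\big)^{1/(m+1)}+O(1).$$

**Theorem 3.5.** *In the proxy graph, for every fixed $\varepsilon>0$, w.h.p.*
$$(cl/D)^{D}\le V\le(l/D)^{(1+\varepsilon)D}.$$
*Consequently, in probability,*
$$\log V=(1+o(1))\,\frac m{m+1}\big((m+1)!\,l\big)^{1/(m+1)}\log l .$$
*For a single proxy, $V=l^{(1+o(1))\sqrt{l/2}}$.*

The upper bound needs a form with moderate coefficients that vanishes at all loadings. Let $u_1$ denote the coordinate of the first proxy.

**Lemma 3.6.** *For fixed $\varepsilon>0$, w.h.p. there is a form $q$ of degree $a=\lceil(1+\varepsilon)D\rceil$ with $q(\gamma_i)=0$ for all $i$, $q\equiv u_T^a\pmod{u_1}$, and $\|q\|_1\le C^D$.*

The proof is in Appendix B.2.

*Proof of Theorem 3.5.* **Lower bound.** Replace $\beta$ by $\beta+s$ and each $\gamma_{iY}$ by $\gamma_{iY}-s(\gamma_{iT}+\alpha^\top\gamma_{iZ})$. This turns $X$ into $X+s\,\mathbf e_Y(N_T+\alpha^\top N_Z)$.

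Vanishing at a fresh random loading almost surely lowers the dimension of any nonzero space of forms by one. Since $\dim\mathcal H_j\le l$ for $j<D$, no nonzero form of degree below $D$ vanishes at all loadings. So $(\star)$ holds in these degrees. Lemmas 3.2(a) and 3.3 with $d=D$ give the bound.

**Upper bound.** Take $q$ from Lemma 3.6. Multiples of $q$ are insensitive to the laws of the confounders. We now find one that is also insensitive, to first order, to their loadings.

Let $b=\lceil C_0l^{1/p}\rceil$ for a large constant $C_0$, and note that $b\log l=o(D)$. Put $j_r=a+2+r$. For a polynomial $H$ of degree at most $b$, define
$$\Phi_i(H)=\sum_{r=0}^b\frac{\kappa_{j_r}(L_i)}{j_r!}H_r(\gamma_i),\qquad\Phi_T(H)=\sum_{r=0}^b\frac{\kappa_{j_r}(N_T)}{j_r!}H_r(\mathbf e_T).$$
By Fact A.2, all weights in these sums are at most $C^D$ in absolute value. Those of strong orders are at least $C^{-D}$.

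Fix $i$. Consider the polynomials of degree at most $b$ that are divisible by $u_1$ and involve only degrees $r$ for which $j_r$ is strong for $L_i$. By (N3), they form a space of dimension at least $cb^p\ge l$. This space contains some $R_i$ with $\|R_i\|_1=1$ and $\Phi_{i'}(R_i)=0$ for all $i'\ne i$. Choose $R_i$ as a measurable function of the other loadings.

Conditionally on those loadings, $\Phi_i(R_i)$ is the value at $\gamma_i$ of a polynomial of degree at most $b$ and norm at least $C^{-D}$. Apply Fact A.3 with $\tau=l^{-2}$ and take a union bound. W.h.p., for every $i$,
$$|\Phi_i(R_i)|\ge C^{-D}l^{-2b}\ge (2C)^{-D}.$$

Choose $r_0\le K$ such that $j_{r_0}$ is strong for $N_T$, and put
$$H=\frac1{\Phi_T(u_T^{r_0})}\Big(u_T^{r_0}-\sum_i\frac{\Phi_i(u_T^{r_0})}{\Phi_i(R_i)}R_i\Big),\qquad g=u_Tu_Y\,q\sum_{r=0}^b\frac{H_r}{j_r!}.$$
Then $\Phi_i(H)=0$ for all $i$, and $\|H\|_1\le C^D$. Also $\Phi_T(H)=1$, because $u_1$ vanishes at $\mathbf e_T$.

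Each $g_j$ vanishes at all columns. The second condition of admissibility can be checked column by column.

- The column $\mathbf e_Y$ never moves.
- At the columns of the proxy noises, $u_T=u_Y=0$, so $\nabla g_j=0$.
- At a loading, $\sum_j\kappa_j(L_i)\nabla g_j(\gamma_i)=\gamma_{iT}\gamma_{iY}\Phi_i(H)\nabla q(\gamma_i)=0$.
- The column $\mathbf e_T$ moves with velocity $\dot\beta\,\mathbf e_Y$ and contributes $\dot\beta\,\Phi_T(H)=\dot\beta$.

Lemma 3.4 now gives
$$V\le\|\psi_g\|^2\le C^D(l/D)^{a+b+2}\le(l/D)^{(1+2\varepsilon)D}$$
for large $l$. Replace $\varepsilon$ by $\varepsilon/2$. ∎

The paths in the lower bound leave the columns of the confounders unchanged. The bound therefore holds even if these columns are known.

#### 3.1.2 Estimators Based on Pairs

Let $m=1$. Call an influence function *pairwise* if it is a sum of three polynomials: one in $(Z,T)$, one in $(Z,Y)$, and one in $(T-b_1Z,\,Y-b_2Z)$. Here either $b_1=b_2=0$, or $(1,b_1,b_2)$ is proportional to a column of the mixing matrix of $(Z,T,Y)$.

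Algorithms 1 and 2 of Tramontano et al. (2025) use only the cumulants of such pairs. Wherever they are differentiable and return the true effect for nearby parameters, the delta method gives them a pairwise influence function.

**Theorem 3.7.** *W.h.p., every pairwise influence function has variance at least $e^{cl}$.*

*Proof.* Fix one of the $l+2$ choices of $(b_1,b_2)$. The form $u\mapsto\mathbb E\,\partial_u^j\psi(X)$ is a sum of three binary forms. It lies in a space of dimension at most $3(j+1)$ that depends on at most one loading. If $3(j+1)\le l-1$, then almost surely no nonzero element of this space vanishes at the other loadings. So $(\star)$ holds.

Take $d=\lfloor c_1l\rfloor$, with $c_1\le1/4$ so small that Lemma 3.3 gives $KJ\le1/e$. Apply Lemma 3.2(b), using the change of coefficients from the proof of Theorem 3.5. ∎

#### 3.1.3 Finite Samples

The bound $V$ describes estimation to high accuracy. The next theorem concerns constant accuracy. It replaces (N1)–(N3) for the confounders by conditions that force tails heavier than exponential.

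**Theorem 3.8.** *In the proxy graph, suppose that each confounder has the Fourier decay in (N1), satisfies $\mathbb E|L_i|^{p+1}\le K$, and has a density with*
$$f_i(x+y)\le Ke^{K|y|^\zeta}f_i(x)\qquad\text{for all }x,y,$$
*where $\zeta\in(0,1)$ is fixed. Fix $\Delta\in\mathbb R$ and $\varepsilon>0$. W.h.p. there is a second model on the same graph with the following properties.*

- *Its causal effect is $\beta+\Delta$.*
- *Its loadings on $Z$ and $T$, and the laws of $N_Z,N_T,N_Y$, are unchanged.*
- *Its confounder densities are uniformly within a factor $1+O(1/l)$ of the $f_i$.*
- *For every $n$, the two observed laws satisfy $\mathrm{TV}(P^{\otimes n},P'^{\otimes n})^2\le n\,(D/l)^{(1-\varepsilon)D}$.*

The proof is in Appendix B.3. The hypothesis holds for densities proportional to $e^{-|x|^\zeta}$ and for Student laws with more than $p+1$ degrees of freedom.

For example, take one proxy, $\beta\ne0$ and $\Delta=-2\beta$. With at most $l^{(1-\varepsilon)\sqrt{l/2}}$ samples, every procedure gets the sign of the effect wrong with probability at least $1/2-o(1)$ in one of the two models.

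### 3.2 Underspecified Instrumental Variable

If $A$ has rank $k$, two-stage least squares has asymptotic variance $O(l)$. With fewer than $k$ instruments and generic $A$, the following applies instead.

**Theorem 3.9.** *If the first coordinate vector is not in the column space of $A$, then w.h.p. $e^{cl}\le V\le e^{Cl}$.*

*Proof.* **Lower bound.** Choose $w$ with $A^\top w=0$ and $w_1=1$. Replace $\beta_r$ by $\beta_r+sw_r$ and $\gamma^r_{iY}$ by $\gamma^r_{iY}-sw_r\gamma^r_{iT}$. This turns $X$ into $X+s\,\mathbf e_Y\sum_rw_rN_{T^r}$. The instruments remain independent of $X$ and contribute nothing to the score.

The plane spanned by $\mathbf e_{T^r}$ and $\mathbf e_Y$ almost surely contains $l$ pairwise non-parallel loadings. A form of degree below $l$ that vanishes at them vanishes on the whole plane. So $(\star)$ holds. Lemmas 3.2(a) and 3.3 with $d=\lfloor c_1l\rfloor$ and $c_1$ small give $V\ge e^{cl}$.

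**Upper bound.** Write $u=u_{T^1}$. Choose $2\le r\le K+1$ such that $j=2l+r+1$ is strong for $N_{T^1}$, and put
$$g=\frac{u^ru_Y}{\kappa_j(N_{T^1})}\prod_{i=1}^l\Big(u-\frac{\gamma^1_{iT}}{\gamma^1_{iY}}\,u_Y\Big)^2 .$$
This form vanishes together with its gradient at every column except $\mathbf e_{T^1}$. At that column, $g=0$ and $\kappa_j(N_{T^1})\partial_Yg=1$. Hence $g$ is admissible.

The variables $\log(1+|\gamma^1_{iT}/\gamma^1_{iY}|)$ have finite mean. By the law of large numbers, $\|g\|_1\le C^l/j!$ w.h.p. Lemma 3.4 gives $V\le e^{Cl}$. ∎

## 4 Estimation

We first show that the exponent in Theorem 3.5 can be attained without knowing the model. Fix $\varepsilon>0$ and use the orders $a+2,\dots,a+b+2$ from its proof.

Let $\vartheta$ collect the edge coefficients and the source cumulants of these orders, with each confounder scaled to load one on the first proxy. Let $\kappa(\vartheta)$ be the polynomial map to the observed cumulants of these orders. Let $\mathbf e_\beta$ be the unit vector that selects $\beta$ from $\vartheta$.

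**Algorithm 1** (Proxy variable, joint cumulants)

*Input:* the data and a $\sqrt n$-consistent initial estimate of the edge coefficients, up to the order of the confounders.

1. Compute the sample cumulants $\hat\kappa$ and the plug-in estimate $\hat\Sigma$ of their asymptotic covariance $\Sigma$.
2. Complete the initial estimate to $\tilde\vartheta$ by fitting the source cumulants by least squares. Let $\tilde M$ be the Jacobian of $\kappa$ at $\tilde\vartheta$.
3. Let $\hat g$ minimize $g^\top\hat\Sigma g+\sqrt n\,|\tilde M^\top g-\mathbf e_\beta|^2$.
4. Return $\hat\beta=\tilde\beta+\hat g^\top(\hat\kappa-\kappa(\tilde\vartheta))$.

An initial estimate is available whenever all sources have a nonzero cumulant of one common order at least $2(l+p)$. This holds for all Gamma parameters and almost all Beta parameters. The decomposition of Leurgans et al. (1993) then recovers the columns smoothly from that cumulant tensor. The columns of $N_T$ and $N_Y$ are those with no proxy component, and the columns of $N_Z$ are the others on the hyperplane $Y=\beta T$.

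**Proposition 4.1.** *W.h.p., $\sqrt n(\hat\beta-\beta)$ converges as $n\to\infty$ to a centered normal law with variance at most $(l/D)^{(1+2\varepsilon)D}$.*

*Proof.* In the orders used, $\dim\mathcal H_j\ge l+p$, so the tensors $v_i^{\otimes j}$ are almost surely linearly independent. Hence $\tilde\vartheta$ is $\sqrt n$-consistent.

Let $M$ be the Jacobian at the truth, and identify linear combinations of cumulants with polynomials through (4). Then admissibility means $M^\top g=\mathbf e_\beta$, and $g^\top\Sigma g=\|\psi_g\|^2$. The matrix $\Sigma$ is positive definite, because $X$ has a density and $\psi_g$ has the same leading form as $g$. So there is a unique admissible $g^*$ of least variance.

Comparing the objective in step 3 at $\hat g$ and at $g^*$ gives $\hat g^\top\hat\Sigma\hat g\le g^{*\top}\Sigma g^*+o_P(1)$ and $|\tilde M^\top\hat g-\mathbf e_\beta|=O_P(n^{-1/4})$. Thus $\hat g\to g^*$ in probability. A Taylor expansion gives
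$$\hat\beta-\beta=\hat g^\top(\hat\kappa-\kappa(\vartheta))+(\mathbf e_\beta-\tilde M^\top\hat g)^\top(\tilde\vartheta-\vartheta)+O_P(n^{-1}).$$
The limiting variance is therefore $\|\psi_{g^*}\|^2$. This is at most the variance of the polynomial constructed for Theorem 3.5. ∎

The next result needs no initial estimate and holds for every $n$. It loses a constant factor in the exponent, and we make no claim about its running time.

**Proposition 4.2.** *Let $m=1$ and $|\beta|\le K$. Of the sources, assume only that $N_T$ satisfies (N3) and that all satisfy $\mathbb E|N|^j\le j^{Kj}$ for $j\ge2$. There is an estimator, depending only on $l$ and $K$, such that w.h.p.*
$$\mathbb P\big(|\hat\beta-\beta|\le l^{C\sqrt l}/\sqrt n\big)\ge0.99\qquad\text{for all }n.$$

*Proof.* Work in the observed coordinates $(z,t,y)$ and put $a=2D+1$. Let $\mathcal M$ be the set of models with $|\beta|\le K$ for which there is a form $q$ with three properties: $q\equiv t^a\pmod z$, $\|q\|_1\le l^D$, and $q$ vanishes at the columns of $N_Z$ and of all confounders. Multiplying the form of Lemma 3.6 with $\varepsilon=1$ by $u_T=t-\alpha z$ shows that the truth lies in $\mathcal M$ w.h.p.

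Choose a model in $\mathcal M$ that minimizes, up to $n^{-1/2}$, the largest deviation from the sample cumulants of orders $2a+2,\dots,2a+K+1$. Let $\hat\beta$ be its effect and $\hat q$ its form. Let $j$ be a strong order for $N_T$ in this range, and put
$$g=q\,\hat q\,t^{j-2a-1}(y-\hat\beta t).$$
This form vanishes at all columns of both models except $(0,1,\beta)$, where it equals $\beta-\hat\beta$. If $\eta$ is the largest error in the sample cumulants, (4) gives
$$|\kappa_j(N_T)|\,|\hat\beta-\beta|\le\|g\|_1(2\eta+n^{-1/2}).$$

By Chebyshev's inequality and a union bound, with probability $0.99$ every sample moment of order $r\le 2a+K+1$ is within $l^{Cr}/\sqrt n$ of its population value. That value is itself at most $l^{Cr}$ in size. A cumulant of order $r$ is a sum of at most $r^r$ products of moments of total order $r$, with coefficients at most $r!$. Hence $\eta\le l^{CD}/\sqrt n$. Since $\|g\|_1\le l^{CD}$ and $D=O(\sqrt l)$, the claim follows. ∎

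For confounder densities proportional to $e^{-|x|^\zeta}$, Theorem 3.8 and Proposition 4.2 both apply. The sample size needed for constant accuracy is then $l^{\Theta(\sqrt l)}$.

## 5 Related Work

Identification of effects in lvLiNGAM was characterized by Tramontano et al. (2024). Cumulant formulas were given by Kivva et al. (2023), Schkoda et al. (2024), Tramontano et al. (2025), and Nath and Yuan (2026). It is known that in three dimensions a cumulant tensor of order $O(\sqrt l)$ generically determines $l$ columns (Chiantini et al., 2017). Decompositions that share columns across several orders were studied by Angelini et al. (2018). These algebraic results do not limit estimators that use the whole distribution.

The closest lower bounds concern overcomplete independent component analysis. Anderson et al. (2014, Thm. 4) sketch two models in fixed dimension whose laws are stretched-exponentially close. Their columns are random, their Poisson sources are tailored to the columns, and Gaussian noise is added. Xiao et al. (2026) prove that an exponential sample size is needed to estimate the rotation of equally spaced planar columns with a known source law. Theorem 3.5 treats random columns with source laws fixed in advance, and its two bounds agree in the leading constant of the exponent. For semiparametric efficiency with square mixing matrices, see Amari and Cardoso (1997) and Chen and Bickel (2006).

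Several tools come from elsewhere. The expansion in Lemma 3.1 goes back to Barbour (1986), and its remainder uses higher-order Stein kernels built from a Poincaré inequality, as in Fathi (2021). Inequality (2) is a version of the product bound for higher-order Fisher information (Lions and Toscani, 1995; Bobkov, 2024). Bobkov et al. (2014) relate Fourier decay to the Fisher information of sums in one dimension. Leave-one-out distances are standard in the analysis of tensor decompositions (Bhaskara et al., 2014). The count in Lemma B.1 is a sample compression argument (Littlestone and Warmuth, 1986).

## 6 Conclusion

A single proxy identifies a causal effect in lvLiNGAM at a statistical cost that is superpolynomial in the number of confounders. Joint cumulants lower the variance of the existing estimators from at least $e^{cl}$ to $l^{(1+o(1))\sqrt{l/2}}$, and no method improves this exponent. For a missing instrument, exponential variance is unavoidable.

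Our constants are not optimized, so the bounds are not numerically informative for one or two confounders. The sharp constants in Theorem 3.9 and Proposition 4.2 remain open.

## A Notions from Analysis and Statistics

**Fact A.1** (Bickel et al., 1993, App. A.5). Differentiability in quadratic mean passes from a random vector to any fixed measurable function of it. The new score is the conditional expectation of the old one. On such a path, $\frac{d}{ds}\mathbb E_s\psi|_{s=0}=\mathbb E[\psi\dot\ell]$ whenever $\mathbb E_s\psi^2$ is bounded near $s=0$.

Applied to translations, this gives Stam's inequality $\mathcal I(S_1+\dots+S_r)\le\max_i\mathcal I(S_i)/r$ for independent vectors. It also shows that a fixed surjective linear map increases $\mathcal I$ by at most a constant factor.

**Fact A.2** (Borovkov and Utev, 1983). A centered law satisfying (N2) has $\mathbb Ee^{c|N|}\le C$, with constants depending only on $K$. Hence $|\log\mathbb Ee^{zN}|\le C|z|^2$ for complex $|z|\le c$, and $|\kappa_j(N)|\le j!\,C^j$.

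**Fact A.3.** For a loading $\gamma$ and a nonzero polynomial $F$ of degree at most $d$, where $d\ge1$,
$$\mathbb P\big(|F(\gamma)|\le\tau^d\|F\|_1\big)\le C\tau\qquad\text{for all }\tau>0.$$

To see this, let $Q$ be a cube containing $[-1,1]^p$ and the support of $\gamma$. The inequality of Brudnyi and Ganzburg (1973) states that $\sup_Q|F|\le(4p\operatorname{vol}Q/\operatorname{vol}E)^d\sup_E|F|$ for measurable $E\subset Q$. Apply it to the sublevel set, and use the standard coefficient bound $\|F\|_1\le C^d\sup_Q|F|$.

**Fact A.4** (Hörmander, 1990, §§1.3–1.4). For $\theta>1$ and $r_0>0$, there is a smooth even function $\chi$ that is supported in $[-r_0,r_0]$, equals one near zero, and satisfies $|\chi^{(r)}|\le C^{r+1}r!^\theta$ for all $r\ge0$.

## B Additional Proofs

### B.1 Proof of Lemma 3.3

Consider first the proxy graph. Let $S$ be the contribution of a block of $b_0=2p+K(p+3)$ confounders. Almost surely any $p$ of their loadings are linearly independent. Then, for every $\xi$, all but at most $p-1$ of them satisfy $|\langle\gamma_i,\xi\rangle|\ge c'|\xi|$. Here and below, primed constants depend on the loadings of the block.

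A derivative of order at most $p+1$ of the characteristic function of $S$ is a sum of products. In each product, at most $p+1$ factors are differentiated, and these are bounded. At least $b_0-2p$ other factors decay. So all these derivatives are at most $C'(1+|\xi|)^{-p-3}$.

By Fourier inversion, $S$ has a $C^2$ density $f$. On the unit ball around $x$, both $f$ and its Hessian are bounded by $B(x)=C'(1+|x|)^{-p-1}$.

Since $f\ge0$, Taylor's formula gives $t|\nabla f(x)|\le f(x)+t^2B(x)/2$ for $0<t\le1$. Taking $t=\sqrt{f/B}$ yields Glaeser's inequality $|\nabla f|^2/f\le9B/4$, and $B$ is integrable. Thus $\mathcal I(S)$ is bounded by an almost surely finite function of the loadings, uniformly over the permitted laws.

In the instrumental variable graph, apply this argument with $p=2$ in the plane of each treatment. Let a block consist of one planar block per treatment. Its contribution is a surjective linear image of the planar contributions, so the same conclusion holds by Fact A.1.

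Choose $J_0$ such that the bound on $\mathcal I(S)$ is at most $J_0$ with probability at least $1/2$. W.h.p. there are at least $cl$ disjoint blocks with this property. Form $d$ groups of $\lfloor cl/d\rfloor$ such blocks each, and apply Stam's inequality. ∎

### B.2 Proof of Lemma 3.6

Let $R\ge1$ bound $|\gamma_i|$. For a set $B$ of $r$ confounders, let $d=d(r)$ be the least degree with $\dim\mathcal H_d>r$. Let $x_i$ be the vector of monomials of degree $d$ evaluated at $\gamma_i/R$, so that $|x_i|\le1$.

Let $\operatorname{vol}(B)$ be the volume of the parallelepiped spanned by the $x_i$, $i\in B$. In any ordering, this is the product of the distances $\delta_i$ from each vector to the span of its predecessors.

**All volumes are large.** Fix $B$ and an ordering. A unit normal to the span of the predecessors of $x_i$ defines a form $F$ with $\|F\|_1\ge1$ and $\delta_i\ge R^{-d}|F(\gamma_i)|$. Conditionally on the predecessors, Fact A.3 gives $\mathbb P(\delta_i\le\tau^d)\le C\tau$. Hence the conditional mean of $\delta_i^{-1/(2d)}$ is at most a constant $C_1\ge1$. By Markov's inequality,
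$$\mathbb P\big(\operatorname{vol}(B)\le\tau^{2dr}\big)\le(C_1\tau)^r .$$

Put $\tau_r=r/(2eC_1l)$. Since $\binom lr(C_1\tau_r)^r\le2^{-r}$, w.h.p. every set $B$ of size $r\ge\log l$ has $\operatorname{vol}(B)>\tau_r^{2dr}$. W.h.p. we also have $|\gamma_{i1}|\ge l^{-2}$ for all $i$. Assume both events.

**One round.** Fix a small $\eta>0$. Let $B$ have size $r\ge\log l$, and put $\lambda=\tau_r^{2d/\eta}$. Repeatedly delete a vector that lies within distance $\lambda$ of the span of the other remaining vectors, until there is none.

Order the survivors first, followed by the deleted vectors in reverse order of deletion. If $r'$ vectors were deleted, this ordering shows $\operatorname{vol}(B)\le\lambda^{r'}$. Hence $r'<\eta r$.

For each survivor $i$, there is a form $F_i\in\mathcal H_d$ with $\|F_i\|_1\le C^d/\lambda$ that equals one at $\gamma_i$ and zero at the other survivors. Therefore
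$$q_B=u_T^{d+1}-u_1\sum_{i\text{ survives}}\frac{\gamma_{iT}^{d+1}}{\gamma_{i1}}F_i$$
vanishes at all survivors. Since $d\le Cr^{1/(p-1)}$,
$$\log\|q_B\|_1\le C\log l+Cd\log(el/r)\le C\log l+CD\,(r/l)^{1/p}.$$

**Iteration.** Start with all confounders and repeat the round on the deleted set. The sizes are at most $l,\eta l,\eta^2l,\dots$, so after $O(\log l)$ rounds fewer than $\log l$ confounders remain. For each of these, take the linear form $u_T-(\gamma_{iT}/\gamma_{i1})u_1$.

The product of all these forms vanishes at every loading and is congruent to a power of $u_T$ modulo $u_1$. Its norm is at most $C^D$. Its degree is at most
$$D/(1-\eta^{1/(p-1)})+O(\log l),$$
which is at most $a$ when $\eta$ is small and $l$ is large. Multiply by a power of $u_T$ to reach degree $a$. ∎

### B.3 Proof of Theorem 3.8

**Lemma B.1.** *For fixed $\varepsilon\in(0,1)$, w.h.p. the following holds for all $1\le j\le(1-\varepsilon)D$. Every partial derivative $\partial^\nu$ of order $j$ can be written as $\sum_i\lambda_i\partial_{\gamma_i}^j$ with $|\lambda_i|\le C^j/l$.*

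*Proof.* For some fixed $\eta>0$ and all large $l$, we have $n_j:=\dim\mathcal H_j\le(1-2\eta)l$. Suppose that some $G\in\mathcal H_j$ has all coefficients in $[-1,1]$, has one coefficient equal to one, and satisfies $|G(\gamma_i)|\le\tau^j$ on a set $B$ of at least $(1-\eta)l$ indices.

For this $B$ and this distinguished coefficient, such forms make up a polytope, so we may take $G$ to be a vertex. A vertex is the unique solution of $n_j$ equations. Each equation sets a coefficient to $\pm1$ or a value $G(\gamma_i)$ to $\pm\tau^j$.

There are at most $2^l3^{2l}$ choices of $B$ and of the equations. For each choice, the solution depends on at most $n_j$ loadings, and it must be small at $\eta l$ or more other, independent loadings. By Fact A.3, the total probability is at most $18^l(C\tau)^{\eta l}$. This is at most $2^{-l}$ when $\tau$ is a small constant.

Take a union bound over $j$ and use $n_j\le p^j$. W.h.p., every $G\in\mathcal H_j$ satisfies
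$$|\partial^\nu G|/j!\le\|G\|_1\le(C^j/l)\sum_i|G(\gamma_i)| .$$
The Hahn–Banach theorem gives $\partial^\nu G/j!=\sum_i\lambda_iG(\gamma_i)$ with $|\lambda_i|\le C^j/l$. Finally, $G(\gamma_i)=\partial_{\gamma_i}^jG/j!$, and a homogeneous constant-coefficient operator of order $j$ is determined by its action on $\mathcal H_j$. ∎

*Proof of Theorem 3.8.* Let $s$ run from $0$ to $\Delta$, and change the edge coefficients as in the lower bound of Theorem 3.5. The columns of the confounders stay fixed. Those of $N_T$ and $N_Z$ become $v_o(s)=\mathbf e_o+sw_o\mathbf e_Y$, where $w_T=1$ and $w_Z=\alpha$. We now move the confounder laws so as to hide this change.

Put $d=\lfloor(1-\varepsilon)D\rfloor$, and take $c_{o,j}$ from Lemma 3.1. By Lemma B.1, there are $\lambda_{ij}(s)$, polynomial in $s$ and at most $C^j/l$ in absolute value, with
$$\sum_ow_oc_{o,j}\,\partial_Y\partial_{v_o(s)}^{j-1}+\sum_i\lambda_{ij}(s)\,\partial_{\gamma_i}^j=0\qquad(2\le j<d).\tag{5}$$

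**New laws.** Fix $1<\theta<\min(1/\zeta,\,1+\varepsilon/2)$. For a small constant $r_0$, the polynomials $\sum_j\lambda_{ij}(s)z^j$ are bounded by $C/l$ on the complex disc of radius $2r_0$. With $\chi$ from Fact A.4, define real functions $\sigma_{i,s}$ by
$$\int e^{\mathrm iuy}\sigma_{i,s}(y)\,dy=\chi(u)\sum_{j=2}^{d-1}\lambda_{ij}(s)(\mathrm iu)^j .$$
The moments of $\sigma_{i,s}$ of orders zero and one vanish. For $2\le j<d$, its moment of order $j$ is $j!\,\lambda_{ij}(s)$.

The $r$-th derivative of the right side is at most $C^{r+1}r!^\theta/l$. So $|y|^r|\sigma_{i,s}(y)|$ obeys a bound of the same form. Optimizing over $r$ gives
$$|\sigma_{i,s}(y)|\le(C/l)\,e^{-c|y|^{1/\theta}}.\tag{6}$$

Let $\omega(y)=e^{K|y|^\zeta}$. The norm $\int\omega\,d|\mu|$ on signed measures is submultiplicative under convolution, and $\sigma_{i,s}$ has norm at most $C/l$. Using the convolution exponential, put
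$$f_{i,s}=f_i*\exp^*\Big(\int_0^s\sigma_{i,s'}\,ds'\Big),\qquad\text{so that}\qquad\partial_sf_{i,s}=f_{i,s}*\sigma_{i,s}.$$
The hypothesis on $f_i$ gives $|f_{i,s}/f_i-1|\le C/l$. Thus $f_{i,s}$ is a centered probability density, and its heavy tails make it non-Gaussian. It satisfies the hypotheses on $f_i$ up to constant factors. By Lemma 3.3, for every $s$ there are $d$ groups of information $J=Cd/l$.

**Cancellation.** Let $X_s$ be the resulting vector. For a test function $\psi$,
$$\frac d{ds}\mathbb E\psi(X_s)=\sum_ow_o\mathbb E[N_o\partial_Y\psi(X_s)]+\sum_i\int\mathbb E\psi(X_s+y\gamma_i)\,\sigma_{i,s}(y)\,dy .\tag{7}$$
Expand the first sum by Lemma 3.1, and the second by Taylor's formula in $y$. By (5), all terms of order below $d$ cancel.

For the Taylor remainder, (2) and the hypothesis on the densities give
$$|\mathbb E\,\partial_{\gamma_i}^d\psi(X_s+y\gamma_i)|\le(CJ)^{d/2}\|\psi(X_s+y\gamma_i)\|\le(CJ)^{d/2}\,\omega(y)\,\|\psi(X_s)\| .$$
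By (6), $\int|y|^d\omega(y)|\sigma_{i,s}(y)|\,dy/d!\le C^dd!^{\theta-1}/l$. Summing over $i$ and adding the remainder from Lemma 3.1, we obtain
$$\Big|\frac d{ds}\mathbb E\psi(X_s)\Big|\le\delta\,\|\psi(X_s)\|,\qquad\delta^2=(Cd^{2\theta-1}/l)^d .$$

**Independent samples.** By the Riesz theorem, (7) equals $\mathbb E[\psi\,\dot\ell_s(X_s)]$ for some $\dot\ell_s$ with $\|\dot\ell_s\|\le\delta$. Taking $\psi=1$ shows that $\dot\ell_s$ is centered.

Let $\Psi$ be a test function of $n$ independent copies of $X_s$, with values in $[0,1]$. Applying (7) in each argument gives
$$\Big|\frac d{ds}\mathbb E\Psi\Big|=\Big|\mathbb E\Big[\Psi\sum_{r=1}^n\dot\ell_s(X_s^{(r)})\Big]\Big|\le\sqrt n\,\delta .$$
The squared total variation distance between the endpoints is therefore at most $n\Delta^2\delta^2$. Since $d\le D\le Cl/D$ and $2\theta-2\le\varepsilon$, this is at most $n(D/l)^{(1-3\varepsilon)D}$ for large $l$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

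### B.4 Verification of Example 2.1

A Gamma law with shape $a$ and scale $\theta$ has $|\mathbb Ee^{\mathrm iuN}|=(1+\theta^2u^2)^{-a/2}$ and $\kappa_j=a(j-1)!\,\theta^j$. This gives (N1) and (N3). For (N2), take the uncentered law $\mu$ with scale one and density $f$. By the criterion of Muckenhoupt (1972), it suffices that $\mu([x,\infty))\int_1^xf^{-1}$ is bounded for $x>1$ and that $\mu((0,x])\int_x^1f^{-1}$ is bounded for $x<1$. Both hold uniformly for $a$ in a compact set.

A Beta law with parameters above one has a log-concave density of bounded variation. This gives (N1), and (N2) follows from Bobkov (1999).

For (N3), let $z_1,z_2,\dots$ be the zeros of its moment generating function, ordered by modulus. That function is bounded by $e^{|z|}$. Jensen's formula gives $|z_\nu|\ge\nu/e$, and Hadamard's factorization gives
$$\kappa_j=-(j-1)!\sum_\nu z_\nu^{-j}\qquad(j\ge2).$$
Since the variance is bounded below, $|z_1|\le R$ for a constant $R$.

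Put $r=\lceil2eR\rceil$. The terms with $\nu>r$ sum to $O((2R)^{-j})$. By Turán's second main theorem (Montgomery, 1994, Ch. 5), any $r$ consecutive positive integers contain a $j$ with $|\sum_{\nu\le r}z_\nu^{-j}|\ge c\,j^{-r}|z_1|^{-j}$, where $c$ depends only on $r$. For large $j$ this dominates the other terms. Hence (N3) holds for a sufficiently large $K$. ∎
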